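\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\QQ{{\mathbb{Q}}}
\def\KK{{\mathbb{K}}}
\numberwithin{equation}{section}
\newcommand{\spn}{\mathop{\rm span}}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{The bit complexity of the Hamada--Hirai algorithm\\ for the nc-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the Hamada--Hirai algorithm for the noncommutative rank of an $n\times n$ linear symbolic matrix
\[
A=A_1\xi_1+A_2\xi_2+\cdots+A_m\xi_m .
\]
Its iterates are weighted chains of vector subspaces, viewed as points of a CAT(0) space. Hamada and Hirai left open whether, over $\QQ$, these subspaces can have exponential bit-length. We show that they can. For explicit matrices with $m\le n$ and bounded integer entries, every iterate after the first $O(n^2)$ contains a subspace all of whose bases have $2^{\Omega(n)}$ bits, whatever the initial point. We also show that computing the squared norms of the iterates exactly is polynomial-time equivalent to arithmetic circuit identity testing.

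The example is extremal in the following sense. For $\varepsilon\ge 2^{-n/80}$, the worst-case bit-length needed to approximate an iterate within distance $\varepsilon$ is $1/\varepsilon$, up to factors polynomial in the input size and the number of steps. The upper bound also shows that the algorithm runs in polynomial time over $\QQ$ once its weights are rounded.
\end{abstract}

\section{Introduction}

The subject of this article is the computation of the {\em noncommutative rank (nc-rank)} of a matrix
\begin{equation}\label{eqn:A}
A=A_1\xi_1+A_2\xi_2+\cdots+A_m\xi_m ,
\end{equation}
where $A_1,\ldots,A_m\in\KK^{n\times n}$ for a field $\KK$, and the variables $\xi_i$ do not commute. Let $\alpha_i:\KK^n\to\KK^n$ be the linear map with matrix $A_i^\top$. By a theorem of Fortin and Reutenauer~\cite{FR}, $\ncrank A-n$ is the optimal value of the {\em maximum vanishing subspace problem}
\begin{eqnarray*}
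{\rm MVSP}:\quad {\rm Min.} && \dim Z-\dim X\\
{\rm s.t.} && \alpha_iX\subseteq Z\quad(i=1,\ldots,m),\\
&& X,Z:\mbox{ subspaces of }\KK^n .
\end{eqnarray*}
The rank of $A$ in commuting variables ({\em Edmonds' problem}) has no known deterministic polynomial time algorithm. For the nc-rank, such algorithms were found by Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW} over $\QQ$, and by Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} over any field. See \cite{DSW,FSG,Iwamasa} for later algorithms.

Hamada and Hirai~\cite{HH} took a third route. They relax MVSP to a convex problem on a CAT(0) space, whose points are formal convex combinations of chains of subspaces. They then apply the {\em splitting proximal point algorithm (SPPA)} of Ba\v c\'ak~\cite{Bacak14}. The method is the same for all fields and uses polynomially many arithmetic operations. Over $\QQ$ they bounded the bit-length of the coefficients of the iterates, but left open whether the bit-length of the subspaces can grow exponentially~\cite[Remark 3.10]{HH}. For that reason they gave a separate $p$-adic reduction of nc-singularity testing to finite fields. Franks, Soma, and Goemans~\cite{FSG} later proved that the smallest optimal subspace of MVSP has polynomial bit-length. This does not bound the subspaces visited on the way, and we know of no earlier lower bound for them.

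We settle the question and determine how large the growth is. Let $p_0,p_1,p_2,\ldots$ be the iterates. An iterate {\em contains} the subspaces that have a positive coefficient in it. The size of a subspace $X\subseteq\QQ^n$ is measured by its {\em height} $h(X)$, the binary logarithm of the covolume of $X\cap\ZZ^n$. Every basis of $X$, and every system of equations for $X$, has at least $h(X)$ bits. Conversely, some basis has $O(n^2(h(X)+1))$ bits. In the next three theorems SPPA has the parameters of~\cite{HH}, which are recalled in~(\ref{eqn:original}).

\begin{Thm}\label{thm:main}
For every sufficiently large $n$ there is a matrix {\rm(\ref{eqn:A})}, with $m\le n$ and with integer coefficients of absolute value at most $6$, such that the following hold for every initial point.
\begin{itemize}
\item[{\rm(1)}] Every iterate $p_\ell$ with $\ell\ge(2n+1)(m+2)$ contains a subspace of height at least $2^{\lfloor n/80\rfloor}$.
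\item[{\rm(2)}] Let $k\ge1$ and $2^{-n/80}\le\varepsilon\le 1/(2kn^2)$. Every point within distance $\varepsilon$ of $p_{k(m+2)+m}$ contains a subspace of height at least $1/(4kn^2\varepsilon)$.
\end{itemize}
\end{Thm}

So the algorithm needs exponential space over $\QQ$ when subspaces are stored by bases or by equations. The same matrix is a bad input for a wide class of penalties and step sizes (Theorem~\ref{thm:general}).

One might hope to store the subspaces in a compressed form. The next result applies to any such form. The number $d({\bf 0},p_\ell)^2$ in it has polynomial bit-length, and depends only on the coefficients of $p_\ell$ and the dimensions of its subspaces.

\begin{Thm}\label{thm:ACIT}
Start SPPA at the origin ${\bf 0}$. The problem of computing $d({\bf 0},p_\ell)^2$, given integer matrices $A_1,\ldots,A_m$ and $\ell$ in unary, is polynomial-time Turing equivalent to arithmetic circuit identity testing over $\ZZ$.
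\end{Thm}

Hence an exact deterministic polynomial time implementation of this algorithm for the noncommutative problem would also solve the commutative Edmonds' problem over $\QQ$ in polynomial time. It would further imply the circuit lower bounds of~\cite{KI}.

The third result shows that the order $1/\varepsilon$ in Theorem~\ref{thm:main}~(2) is best possible.

\begin{Thm}\label{thm:upper}
Let the $A_i$ have integer entries of absolute value at most $D\ge1$. Start SPPA at the origin, and let $\ell\ge2$.
\begin{itemize}
\item[{\rm(1)}] A subspace with coefficient $w>0$ in $p_\ell$ has height $O(w^{-1}n^3\log(nD)\log\ell)$.
\item[{\rm(2)}] For $0<\varepsilon\le1$, a point within distance $\varepsilon$ of $p_\ell$, containing only subspaces of height $O(\varepsilon^{-1}\ell n^4\log(nD)\log\ell)$, can be computed in time polynomial in the input size, $\ell$, and $1/\varepsilon$.
\end{itemize}
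\end{Thm}

Thus the explosion is confined to subspaces with very small coefficients, and rounding removes it. With rounding and a different choice of parameters, SPPA solves MVSP in $O(n^2m^3)$ steps over any field, and in polynomial time over $\QQ$ (Theorem~\ref{thm:algorithm}). The bound in \cite{HH} is $O(n^{12}m^5\log nm)$ steps. We do not claim that the rounded algorithm is faster than the algebraic ones.

\paragraph{Outline.}
A step of SPPA for $A_i$ moves two weighted flags toward each other. In the situations that we create, it replaces both by their midpoint. In $\QQ^3$, the midpoint of two distinct lines of weight $w$ is the plane they span, with weight $w/2$. Dually, two planes give their intersection. So a step computes a cross product, at the price of halving a weight. We use cross products to iterate a H\'enon map, under which heights double; see~\cite{Silverman} for the arithmetic of such maps. This gives Theorem~\ref{thm:main}. Cross products also evaluate arbitrary arithmetic circuits, as in von Staudt's classical constructions. This gives Theorem~\ref{thm:ACIT}.

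For the upper bound we use the fact that the height is submodular~\cite{Schmidt91,SV}, which is also the basis of the reduction theory in~\cite{Grayson}. Its Lov\'asz extension is the sum of the heights weighted by the coefficients. We show that this sum grows only additively along SPPA, although individual heights may double.

\paragraph{Organization.}
Section~\ref{sec:pre} describes the algorithm and collects facts on heights. Theorems~\ref{thm:main}, \ref{thm:ACIT}, and \ref{thm:upper} are proved in Sections~\ref{sec:explosion}, \ref{sec:ACIT}, and \ref{sec:upper}, respectively.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\ldots,n\}$ and $s_+=\max\{s,0\}$. Logarithms are binary. Numbered statements of \cite{HH} refer to its arXiv version.

\subsection{The algorithm}

\subsubsection{The orthoscheme complex}
Let ${\cal L}$ be the lattice of subspaces of $\KK^n$. The {\em orthoscheme complex} $K({\cal L})$ consists of the formal convex combinations of chains in ${\cal L}$. A basis $e_1,\ldots,e_n$ of $\KK^n$ with {\em levels} $x_1,\ldots,x_n\in[0,1]$ {\em describes} a point $x$ as follows. Define the {\em level spaces}
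\[
X_t:=\spn\{e_j\mid x_j\ge t\}\qquad(0\le t\le1).
\]
The coefficient of $X$ in $x$ is the length of the interval $\{t\in(0,1]\mid X_t=X\}$. The level spaces of a point $z$ are written $Z_t$.

Any two points are described by a common basis, and their distance $d$ is the Euclidean distance between the two vectors of levels. With this metric, $K({\cal L})$ is a complete CAT(0) space of diameter $\sqrt n$; see \cite{CCHO} and \cite[Section 2.2]{HH}. The {\em origin} ${\bf 0}$ has all levels zero. We use the product metric on $K({\cal L})\times K({\cal L})$, and call $({\bf 0},{\bf 0})$ the origin too. The {\em Lov\'asz extension} of a function $f$ on ${\cal L}$, or on ${\cal L}\times{\cal L}$, is
\[
\overline f(x)=\int_0^1f(X_t)\,dt,\qquad\mbox{or}\qquad\overline f(x,z)=\int_0^1f(X_t,Z_t)\,dt .
\]
In particular $\overline{\dim}(x)=\sum_jx_j$.

\begin{Lem}\label{lem:coefficient}
The coefficient of a fixed subspace is a $\sqrt2$-Lipschitz function on $K({\cal L})$.
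\end{Lem}
\begin{proof}
A maximal simplex is given by $1\ge x_1\ge\cdots\ge x_n\ge0$ in some basis. On it the coefficient is one of $0$, $1-x_1$, $x_j-x_{j+1}$, $x_n$. A geodesic is a concatenation of finitely many segments, each lying in a simplex.
\end{proof}

\subsubsection{Transfers and drifts}
Let $R_i(X,Z):=\dim(\alpha_iX+Z)-\dim Z$ and $M:=m+2$. For parameters $\rho\ge1$ and $\kappa\ge0$, consider the following convex functions of $(x,z)$:
\begin{gather*}
f_i:=\rho\overline{R_i}(x,z)\quad(i\in[m]),\\
f_{m+1}:=-\overline{\dim}(x)+\frac\kappa2d({\bf 0},x)^2,\qquad
f_{m+2}:=\overline{\dim}(z)+\frac\kappa2d({\bf 0},z)^2 .
\end{gather*}
The {\em resolvent} $J^f_\lambda(p)$ is the minimizer of $f+d(p,\cdot)^2/(2\lambda)$. Given step sizes $\lambda_k>0$, SPPA generates
\[
p_{kM+i}:=J^{f_i}_{\lambda_k}(p_{kM+i-1})\qquad(i\in[M],\ k=0,1,2,\ldots).
\]
The $M$ steps with the same $k$ form {\em sweep $k$}. The {\em original parameters}, those of \cite[Section 3.2]{HH}, are
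\begin{equation}\label{eqn:original}
\rho=2n+1,\qquad\kappa=\frac1{4n},\qquad\lambda_k=\frac{2n}{k+1}.
\end{equation}
In \cite{HH} the second variable is the orthogonal complement $Z^\perp$, ordered by reverse inclusion. This changes neither the algorithm nor any height.

Resolvents of continuous convex functions on a complete CAT(0) space are nonexpansive, and $p'=J^f_\lambda(p)$ satisfies
\begin{equation}\label{eqn:resolvent}
d(p',q)^2+d(p,p')^2\le d(p,q)^2-2\lambda\bigl(f(p')-f(q)\bigr)\quad\mbox{for all }q;
\end{equation}
see \cite[Section 2.2]{BacakBook}.

Let $\alpha:\KK^n\to\KK^n$ be linear of rank $\nu$. Bases $(e_j)$ and $(e'_j)$ describing $x$ and $z$ are {\em adapted} to $\alpha$ if $\alpha e_j=e'_j$ for $j\le\nu$ and $\alpha e_j=0$ for $j>\nu$. These are the orthogonal frames of~\cite{HH}. A {\em transfer rule} is a map $\theta$ from $\RR$ to itself, or from $N^{-1}\ZZ$ to itself, such that $\theta(s)=0$ for $s\le0$ and both $\theta(s)$ and $s-\theta(s)$ are nondecreasing. The {\em $\theta$-transfer along $\alpha$} applies to points with levels in the domain of $\theta$. In adapted bases it sets
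\begin{equation}\label{eqn:transfer}
x'_j=x_j-\theta(x_j-z_j),\qquad z'_j=z_j+\theta(x_j-z_j)\qquad(j\le\nu),
\end{equation}
and keeps the other levels.

\begin{Prop}[{\cite[Sections 3.2.1 and 3.2.2]{HH}}]\label{prop:steps}
Adapted bases exist for all $\alpha,x,z$. For $i\in[m]$, the resolvent $J^{f_i}_\lambda$ is the transfer along $\alpha_i$ with
\[
\theta(s)=\min\{\rho\lambda,\ s_+/2\}.
\]
The resolvent of $f_{m+1}$ applies the first of the maps
\begin{equation}\label{eqn:drift}
a\mapsto\min\Bigl\{1,\frac{a+\lambda}{1+\kappa\lambda}\Bigr\},\qquad
a\mapsto\max\Bigl\{0,\frac{a-\lambda}{1+\kappa\lambda}\Bigr\}
\end{equation}
to every level of $x$, and that of $f_{m+2}$ applies the second to every level of $z$.
\end{Prop}

We call the last two steps {\em drifts}, and put
\[
\sigma_k:=\min\{1,\ \lambda_k/(1+\kappa\lambda_k)\}.
\]
The first drift of sweep $k$ sends level $0$ to $\sigma_k$, and raises no level by more than $\sigma_k$.

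\begin{Lem}\label{lem:formula}
Let $(x',z')$ be the $\theta$-transfer of $(x,z)$ along $\alpha$. For $0<t\le1$,
\[
X'_t=\sum_{a-\theta(a-b)\ge t}X_a\cap\alpha^{-1}Z_b,\qquad
Z'_t=Z_t+\sum_{b+\theta(a-b)\ge t}\alpha X_a\cap Z_b,
\]
where $a,b$ range over $1$ and the levels of $x$ and $z$.
\end{Lem}
\begin{proof}
Both $a-\theta(a-b)$ and $b+\theta(a-b)$ are nondecreasing in $a$ and in $b$. The space $X_a\cap\alpha^{-1}Z_b$ is spanned by the $e_j$ such that $x_j\ge a$ and either $j>\nu$ or $z_j\ge b$. For $j\le\nu$, monotonicity shows that $e_j$ occurs in the first sum exactly when $x'_j\ge t$. For $j>\nu$, it occurs exactly when $x_j\ge t$ (take $a=x_j$ and $b=1$). The second formula follows in the same way from $\alpha X_a\cap Z_b=\spn\{e'_j\mid j\le\nu,\ x_j\ge a,\ z_j\ge b\}$.
\end{proof}

In particular, a transfer does not depend on the choice of adapted bases. Over $\QQ$, the lemma computes one transfer in time polynomial in the bit-length of $\alpha$, the parameters, and the current point.

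\subsection{Heights of rational subspaces}
For $X\subseteq\QQ^n$, let $H(X)$ be the covolume of the lattice $X\cap\ZZ^n$ in its real span, with $H(\{0\})=1$. Equivalently, $H(X)$ is the Euclidean norm of the primitive integer Pl\"ucker vector of $X$. The {\em height} is $h(X):=\log H(X)\ge0$. It vanishes on $\{0\}$ and $\QQ^n$, and is additive on direct sums of subspaces supported on disjoint sets of coordinates. We use two classical facts, from \cite{Schmidt67} and \cite{Schmidt91,SV} respectively:
\begin{equation}\label{eqn:height}
h(X^\perp)=h(X),\qquad h(X+X')+h(X\cap X')\le h(X)+h(X').
\end{equation}

By clearing denominators and applying Hadamard's inequality, one sees that a list of rational vectors spanning $X$ or $X^\perp$ has at least $h(X)$ bits. The entries of the reduced echelon basis of $X$ are, up to sign, ratios of Pl\"ucker coordinates. So each of them has $O(h(X)+1)$ bits.

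\begin{Lem}\label{lem:image}
Let $\alpha$ be an integer $n\times n$ matrix with entries of absolute value at most $D\ge1$, and let $C:=n\log(nD)$. Then $h(\alpha X)\le h(X)+C$ and $h(\alpha^{-1}X)\le h(X)+C$.
\end{Lem}
\begin{proof}
Let $Y=X\cap\ker\alpha$. The orthogonal projection of $X\cap\ZZ^n$ to $Y^\perp$ is a lattice of covolume $H(X)/H(Y)\le H(X)$. The map $\alpha$ has operator norm at most $nD$, and sends this lattice bijectively onto a finite-index sublattice of $\alpha X\cap\ZZ^n$. This gives the first inequality. The second follows from $\alpha^{-1}X=(\alpha^\top X^\perp)^\perp$ and (\ref{eqn:height}).
\end{proof}

\section{Exponential growth of heights}\label{sec:explosion}

We prove the following more general form of Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:general}
For every sufficiently large $n$ there is a matrix {\rm(\ref{eqn:A})}, with $m\le n$ and with integer coefficients of absolute value at most $6$, with the following property. Run SPPA from the origin with any parameters such that $\sigma_k\ge\frac23\sigma_{k-1}$ for all $k\ge1$.
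\begin{itemize}
\item[{\rm(1)}] For all integers $k\ge1$ and $0\le t\le n/80$, the iterate $p_{kM+m}$ contains a subspace of height at least $2^t$ with coefficient at least $\sigma_{k-1}2^{-t}/n^2$.
\item[{\rm(2)}] Suppose that $k_0\ge1$ and $\lambda_k\le2n/(2n+1)$ for all $k\ge k_0$. Then every $p_\ell$ with $\ell\ge(k_0+1)M$ contains a subspace of height at least $2^{\lfloor n/80\rfloor}$.
\end{itemize}
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the original parameters, $\sigma_k=\min\{1,2n/(k+\frac32)\}$. For $n\ge2$ this sequence satisfies the hypothesis, and $\sigma_{k-1}\ge1/k$. The drifts of sweep $0$ set all levels of $x$ to $1$ and all levels of $z$ to $0$. So $p_\ell$ does not depend on $p_0$ for $\ell\ge M$. Part (1) now follows with $k_0=2n$.

For (2), let $t$ be the largest integer with $2^t\le1/(2kn^2\varepsilon)$. Then $0\le t\le n/80$. Theorem~\ref{thm:general}~(1) gives a subspace of height at least $2^t\ge1/(4kn^2\varepsilon)$ with coefficient at least $2\varepsilon$. By Lemma~\ref{lem:coefficient}, its coefficient is positive at all points within distance $\varepsilon$.
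\end{proof}

\subsection{Averaging in dimension three}\label{subsec:blocks}

Partition the coordinates of the domain of the $\alpha_i$ into {\em row blocks}, and those of the codomain into {\em column blocks}. A map $\alpha$ {\em joins} a row block to a column block {\em by $B$} if $B$ is the corresponding block of $\alpha$. All joined blocks will have size three. Each map that we use joins some disjoint pairs of blocks and is zero elsewhere.

We consider points $(x,z)$ that are described by unions of bases of the blocks. Such a point has a {\em state} on each block, namely a point of the orthoscheme complex of that block. The level spaces of $x$ and $z$ are the direct sums of those of the states. For our maps, adapted bases can be chosen block by block. So all steps preserve this form, and a transfer acts on each joined pair separately.

For a line or plane $S\subseteq\QQ^3$, write $c+w1_S$ for the state with level $c+w$ on a basis of $S$ and level $c$ on the remaining basis vectors. For two distinct lines put $S*S':=S+S'$, and for two distinct planes put $S*S':=S\cap S'$.

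\begin{Lem}\label{lem:average}
Let a row block with state $c+w1_S$ be joined by an invertible $B$ to a column block with state $c'+w'1_{BS'}$. Suppose that $c\ge c'+w'$ and $c+w-c'\le2\rho\lambda$. Put $\mu:=(c+c')/2$. After the transfer, the state of the row block is
\[
\begin{array}{ll}
\mu+\frac w2 1_S&\mbox{if }w'=0,\\[2pt]
\mu+\frac{w'}2 1_{S'}&\mbox{if }w=0,\\[2pt]
\mu+\frac w2 1_{S*S'}&\mbox{if $w=w'$ and $S,S'$ are distinct lines},\\[2pt]
\mu+\frac w2+\frac w2 1_{S*S'}&\mbox{if $w=w'$ and $S,S'$ are distinct planes},\\[2pt]
\mu+w1_S&\mbox{if $w=w'$ and $S=S'$},
\end{array}
\]
and the state of the column block is its image under $B$.
\end{Lem}
\begin{proof}
Take a basis $e_1,e_2,e_3$ containing bases of $S$ and $S'$, and let $e'_j=Be_j$. By the two inequalities, (\ref{eqn:transfer}) replaces both $x_j$ and $z_j$ by $(x_j+z_j)/2$. In the third case the nonconstant parts are $(w,0,0)$ and $(0,w,0)$. In the fourth they are $(w,w,0)$ and $(w,0,w)$. The other cases are immediate.
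\end{proof}

The first line is produced by a singular block. Suppose that a row block with constant level $u\le2\rho\lambda$ is joined to a column block with constant level $0$ by a rank-one matrix with image $S$. By (\ref{eqn:transfer}), the column block gets the state $\frac u21_S$. We call this {\em seeding} $S$.

A nonzero vector $v$ {\em represents} the line $\QQ v$ and the plane $v^\perp$. If $v,v'$ represent $S,S'$, then $v\times v'$ represents $S*S'$. The subspace $GS$ is represented by $Gv$ if $S$ is a line, and by $G^{-\top}v$ if $S$ is a plane.

\begin{Lem}\label{lem:Henon}
There are matrices $B_t\in GL_3(\ZZ)$ and subspaces $S_t\subseteq\QQ^3$, for $t\ge0$, with the following properties.
\begin{itemize}
\item[{\rm(1)}] $B_0=I$, $B_{t+6}=B_t$, and all entries have absolute value at most $6$.
\item[{\rm(2)}] $S_t$ is a line for even $t$ and a plane for odd $t$, and $S_0$ is spanned by $(-1,2,1)$.
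\item[{\rm(3)}] $S'_t:=B_{t+1}^{-1}B_tS_t$ differs from $S_t$, and $S_{t+1}=S_t*S'_t$.
\item[{\rm(4)}] $h(S_t)\ge2^t$.
\end{itemize}
\end{Lem}
\begin{proof}
Let
\[
\Gamma=\begin{pmatrix}1&-2&0\\0&1&-2\\0&0&1\end{pmatrix},\quad
P=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},\quad
W=\Gamma^{-1}P\Gamma^\top P=\begin{pmatrix}2&1&-6\\2&0&-3\\1&0&-2\end{pmatrix}.
\]
Direct multiplication shows that $W^3=P^3=I$, and that the entries of $W^j$ and $W^j\Gamma^{-1}$ have absolute value at most $6$. So
\[
B_{2j}:=W^jP^{-2j},\qquad B_{2j+1}:=W^j\Gamma^{-1}P^{-2j}
\]
satisfy (1). Moreover, $B_{t+1}^{-1}B_t$ equals $P^t\Gamma P^{-t}$ for even $t$ and $P^t\Gamma^{-\top}P^{-t}$ for odd $t$.

Define $b_{-1}=1$, $b_0=2$, $b_{t+1}=b_t^2+b_{t-1}$, and $v_t:=(-b_{t-1},b_t,1)$. Then
\begin{equation}\label{eqn:Henon}
v_t\times\Gamma v_t=2\,(1,-b_t,\ b_t^2+b_{t-1})=2Pv_{t+1}.
\end{equation}
Let $S_t$ be represented by $P^tv_t$, with dimension as in (2). Since $P$ is a rotation, $S'_t$ is represented by $P^t\Gamma v_t$ for both parities of $t$, and (3) follows from (\ref{eqn:Henon}). Finally, $v_t$ is a primitive integer vector and $b_t\ge2^{2^t}$, which gives (4).
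\end{proof}

\subsection{The construction}

Let $r=2^s$ be the largest power of two not exceeding $n/40$. Then $r-1\ge\lfloor n/80\rfloor$. We use $r+2$ {\em active} row blocks $U_0,\ldots,U_{r+1}$ and $13r+2$ column blocks, which fit into $n$ coordinates when $n$ is large. The remaining coordinates are {\em idle} and are never joined. A column block is {\em fresh} if no earlier map has used it. A row block is fresh if it has been used only in Phase 1. The maps $\alpha_1,\ldots,\alpha_m$ are the following, in order. Blocks are joined by the identity unless another matrix is named.

\begin{description}
\item[Phase 1] (one map). Join each active row block to its own fresh column block.
\item[Phase 2] (two maps). Join $U_0$ to a fresh column block by the matrix whose first column is $(-1,2,1)^\top$ and whose other columns are zero. Then join a fresh row block to the same column block. These last two blocks form {\em cell} $1$.
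\item[Phase 3] ($s$ maps). Each map turns cells $1,\ldots,g$ into cells $1,\ldots,2g$. It joins the row block of cell $j$ to a fresh column block, forming the new cell $j$. It joins a fresh row block to the column block of the old cell $j$, forming cell $g+j$. We name the blocks so that the final cells are $(U_j,V_j)$, $j\in[r]$.
\item[Phase 4] ($r-1$ maps). The $t$-th map joins $U_{j+t}$ to $V_j$ by $B_t$, for all $j\in[r-t]$.
\item[Phase 5] (one map). Join $U_{r+1}$ to $V_1$ by $B_{r-1}$.
\item[Phase 6] ($12r$ maps). Take fresh column blocks $V'_1,\ldots,V'_{8r}$. For $0\le i\le r$ and $j\in[8r]$, the $(i+j)$-th map joins $U_i$ to $V'_j$. Each of the remaining $3r$ maps joins $U_{r+1}$ to a fresh column block.
\end{description}
Thus $m=13r+s+3\le n$. The heights grow in Phase 4. Phases 1 and 6 make every sweep start from almost the same configuration, up to scale. The block $U_{r+1}$ carries a subspace of large height from one sweep to the next.

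Put $\eta:=2^{1-3r}$. In the next two propositions the parameters are as in Theorem~\ref{thm:general}.

\begin{Prop}\label{prop:reset}
Run SPPA from the origin. At the start of sweep $k\ge1$, all column levels are $0$ and all active row levels lie in $[\sigma_{k-1},(1+\eta)\sigma_{k-1}]$. After Phase 6 of this sweep, all active row levels are at most $\eta\sigma_k$.
\end{Prop}

\begin{Prop}\label{prop:ideal}
Start sweep $k\ge1$ from a point whose column levels are $0$ and whose active row levels are exactly $\sigma:=\sigma_{k-1}$. Put $w_t:=\sigma2^{-t}/(8r)$. After Phase 5, the state of $V_{r-t}$ has the form $c+w1_{B_tS_t}$ with $w\ge w_t/2$, for $0\le t<r$. The state of $U_{r+1}$ has the form $c+\frac12w_{r-1}1_{S_{r-1}}$.
\end{Prop}

We first deduce the theorem, and prove the propositions in Section~\ref{subsec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $k\ge1$ and let $\sigma=\sigma_{k-1}$. Compare the actual sweep $k$ with the {\em ideal} sweep, which starts from $p_{kM}$ with all active row levels replaced by $\sigma$. By Proposition~\ref{prop:reset}, the two starting points have distance at most $\eta\sigma\sqrt n$. By nonexpansiveness, this bound holds throughout the sweep.

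(1). Let $0\le t<r$. Phase 6 does not touch $V_{r-t}$. So after the last transfer of the ideal sweep, the $V_{r-t}$-component of $Z_a$ equals $B_tS_t$ for all $a$ in an interval of length at least $w_t/2$. The other levels cut this interval into at most $n$ pieces. Hence some level space $Z$ with this component has coefficient at least $w_t/(2n)\ge2\sigma2^{-t}/n^2$. For large $n$ we have $\sqrt2\,\eta\sqrt n\le2^{-r}/n^2$. By Lemma~\ref{lem:coefficient}, the coefficient of $Z$ in $p_{kM+m}$ is therefore at least $\sigma2^{-t}/n^2$.

By additivity $h(Z)\ge h(B_tS_t)$, so it remains to check that $h(B_tS_t)\ge2^t$. We use the notation of the proof of Lemma~\ref{lem:Henon}, and write $b=b_t$ and $b'=b_{t-1}$. The subspace $B_tS_t$ is represented by the primitive vector $W^jv_t$ if $t=2j$, and by $(W^{-j})^\top\Gamma^\top Pv_t$ if $t=2j+1$. Here $\Gamma^\top Pv_t=(1,-b'-2,b+2b')$. For $t\equiv0,1,\ldots,5\pmod 6$, these vectors have the coordinates
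\[
b,\quad b+2b',\quad b-2b'-6,\quad -2b+2b'+9,\quad 2b-3,\quad -2b-b',
\]
respectively. For $t=0,1,2,3$ their absolute values are $2$, $9$, $11$, and $1405$. For $t=2$ the whole vector is $(11,-13,-7)$, of norm greater than $16$. For $t\ge4$ we have $b\ge b'^2$ and $b'\ge734$, so each listed coordinate has absolute value at least $b/2\ge5^{2^{t-1}}/2\ge2^{2^t}$. Thus the norm is at least $2^{2^t}$ in every case.

(2). Apply the same comparison to $x$, just after Phase 5. It shows that the actual state of $U_{r+1}$ then contains $S_{r-1}$. Until Phase 5 of the next sweep, $U_{r+1}$ undergoes one drift and is otherwise joined only to column blocks of level $0$. Each of these transfers halves all its levels, as shown in the proof of Proposition~\ref{prop:reset}. If $k\ge k_0$, the levels $a$ before the drift satisfy $a+\lambda_k\le\eta+2n/(2n+1)\le1$, so the drift is strictly increasing on them. Hence $U_{r+1}$ contains $S_{r-1}$ at all times after Phase 5 of sweep $k_0$. By additivity, $x$ then contains a subspace of height at least $2^{r-1}$.
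\end{proof}

\subsection{Proofs of Propositions~\ref{prop:reset} and \ref{prop:ideal}}\label{subsec:proofs}

\paragraph{Proof of Proposition~\ref{prop:reset}.}
The transfers of sweep $0$ fix the origin, so the first assertion holds for $k=1$. Assume it for some $k\ge1$. We may suppose that $\eta\le1/3$. Then all non-idle levels are at most
\[
(1+\eta)\sigma_{k-1}\le2\sigma_k\le2\rho\lambda_k .
\]
A transfer does not increase the largest of these levels. So the rule is $\theta(s)=s_+/2$ throughout the sweep. In particular, joining a row block by the identity to a column block of level $0$ halves its levels. After Phase 1, all non-idle levels are at most $\sigma_k\le\lambda_k$, and they remain so. Hence the second drift sets all column levels to $0$.

Put $\beta(i,j):=\sigma_k2^{i+1}(2/3)^j$. We claim that just after $U_i$ is joined to $V'_j$, all levels of both blocks are at most $\beta(i,j)$. By induction on $i+j$, the levels just before are at most $\beta(i,j-1)=\frac32\beta(i,j)$ on $U_i$, and at most $\beta(i-1,j)=\frac12\beta(i,j)$ on $V'_j$. These two bounds also hold for $j=1$ and for $i=0$, respectively. A pair of levels $(a,b)$ becomes
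\[
\bigl(\min\{a,(a+b)/2\},\ \max\{b,(a+b)/2\}\bigr),
\]
which proves the claim.

So $U_0,\ldots,U_r$ end Phase 6 with levels at most $\sigma_k2^{r+1}(2/3)^{8r}\le\eta\sigma_k$. The levels of $U_{r+1}$ are halved $3r$ times, and satisfy the same bound. The first drift maps $[0,\eta\sigma_k]$ into $[\sigma_k,(1+\eta)\sigma_k]$. This completes the induction. \qed

\paragraph{Proof of Proposition~\ref{prop:ideal}.}
All non-idle levels are at most $\sigma\le2\rho\lambda_k$, so the second inequality in Lemma~\ref{lem:average} always holds. After Phase 1, the active row blocks have constant level $u:=\sigma/2$, and no non-idle level later exceeds $u$. So the first inequality holds whenever one of the two joined blocks is fresh.

Phase 2 seeds $S_0$ and then gives both blocks of cell $1$ the state $\frac u2+\frac u41_{S_0}$. In Phase 3, a cell with state $c+w1_{S_0}$ yields two cells with states $\frac c2+\frac w21_{S_0}$ and $\frac{u+c}2+\frac w21_{S_0}$. By induction, when there are $g$ cells, both blocks of cell $j$ have the state
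\[
\frac{u(j-1/2)}g+\frac u{4g}1_{S_0}.
\]

We claim that after $t$ maps of Phase 4, the blocks $U_{j+t}$ and $V_j$, for $j\in[r-t]$, have the states
\[
c_t+\frac{uj}r+w_t1_{S_t}\qquad\mbox{and}\qquad c_t+\frac{uj}r+w_t1_{B_tS_t},
\]
where $c_t$ does not depend on $j$. The case $t=0$ was just shown. The next map joins $U_{(j+1)+t}$ to $V_j$ by $B_{t+1}$. The constant part on the row block exceeds that on the column block by $u/r\ge w_t$, and $B_tS_t=B_{t+1}S'_t$. So Lemmas~\ref{lem:average} and \ref{lem:Henon}~(3) give the claim for $t+1$.

The block $V_{r-t}$ takes part in exactly the first $t$ maps of Phase 4. Phase 5 is the case $w=0$ of Lemma~\ref{lem:average}. The proposition follows. \qed

\subsection{An example of fixed size}

With a constant step size and a suitable initial point, heights grow without bound on a single input.

\begin{Prop}\label{prop:fixed}
There is an integer matrix {\rm(\ref{eqn:A})} with $n=18$ and $m=11$ with the following property. Let $\rho\ge1$, $\kappa=0$, and $\lambda_k=\lambda\le1/3$ for all $k$. For some initial point containing only subspaces of height $O(1)$, every $p_{kM}$ contains a subspace of height at least $2^{6k}$.
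\end{Prop}
\begin{proof}
Take row blocks $U_i$ and column blocks $V_j$ for $i,j\in[6]$, and let $\alpha_{i+j-1}$ join $U_i$ to $V_j$ by $B_{i+j}$. In sweep $k$, assign to this pair the time $t=6k+i+j$. Then $B_{i+j}=B_t$, and each block is used at consecutive times. Put $w_t=2^{-t}\lambda/3$ and $c_0=1/2$. Let $c_{t+1}=c_t$ for even $t$, and $c_{t+1}=c_t+w_t/2$ for odd $t$. We claim that just before time $t$ the states of $U_i$ and $V_j$ are
\[
c_{t-1}+\frac{i-j+1}6\lambda+w_{t-1}1_{S_{t-1}},\qquad
c_{t-1}+\frac{i-j-1}6\lambda+w_{t-1}1_{B_{t-1}S_{t-1}} .
\]
Choose the initial point so that this holds at the first use of each block. The constant parts differ by $\lambda/3\ge w_{t-1}$. By Lemma~\ref{lem:average}, the transfer gives $U_i$ the state $c_t+\frac{i-j}6\lambda+w_t1_{S_t}$, and gives $V_j$ its image under $B_t$. This is the state required for the next use of $U_i$ if $j<6$, and of $V_j$ if $i<6$. In the remaining cases the required state differs from it by $+\lambda$ and $-\lambda$ respectively, which the drifts supply. All these levels lie in $[\frac12-\lambda,\frac12+\frac43\lambda]\subseteq[0,1]$, so no truncation occurs. Thus $U_1$ contains $S_{6k+1}$ at the start of sweep $k$.
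\end{proof}

\section{Exact simulation and identity testing}\label{sec:ACIT}

In this section we prove Theorem~\ref{thm:ACIT}. {\em Arithmetic circuit identity testing} asks whether a division-free circuit over $\ZZ$ computes the zero polynomial. By \cite[Proposition 2.2]{ABKM}, it is polynomial-time equivalent to {\em EquSLP}. This is the problem of deciding whether a straight-line program with operations $+,-,\times$ and input $1$ computes the integer $0$.

\paragraph{Simulation with an oracle.}
At each step, a common denominator of the levels is multiplied by an integer with $O(\log n\ell)$ bits. So the levels can be stored explicitly. By Lemma~\ref{lem:formula}, the subspaces of $p_1,\ldots,p_\ell$ and their dimensions are found with polynomially many field operations and zero tests. Represent each field element as a quotient of two nodes of one growing straight-line program, and answer the zero tests with an oracle for EquSLP. This yields the levels of $p_\ell$. The sum of their squares is $d({\bf 0},p_\ell)^2$.

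\paragraph{Hardness.}
Given a straight-line program, we list maps $\alpha_1,\ldots,\alpha_m$, each joining one pair of blocks, and follow sweep $1$. As before, a block is fresh until it is used. With the original parameters, fresh row blocks have level $1$, fresh column blocks have level $0$, and $2\rho\lambda_1\ge1$. We add unused blocks at the end to make the matrices square.

A {\em register} for $S$ is a row block together with a column block, each having a state of the form $c+w1_S$, where the {\em weight} $w$ is a power of $1/2$. The numbers $c,w$ may differ between the two blocks. Suppose that we have registers, possibly identical, for $S$ and $S'$ of equal dimension. For $G,G'\in GL_3(\ZZ)$, a {\em gate} consists of the following steps.
\begin{itemize}
\item[(a)] Join a fresh row block by $G^{-1}$ to the column block of the first register. That column block keeps $S$ with half its former weight. The fresh block receives $GS$ with the same halved weight, and all its levels are at least $1/2$.
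\item[(b)] Join the row block of the second register by $G'$ to a fresh column block. That row block keeps $S'$ with half its former weight. The fresh block receives $G'S'$ with the same halved weight, and all its levels are at most $1/2$.
\item[(c)] Repeat (a) or (b) until the latest two recipients have the same weight. Then join them by the identity.
\end{itemize}
Lemma~\ref{lem:average} applies in each step. If $GS\ne G'S'$, the last two blocks form a register for $GS*G'S'$, and the old registers remain registers. A gate divides the smallest weight in use by at most $4$. So the $j$-th gate needs $O(j)$ maps and blocks. In terms of representing vectors, a gate computes $Gv\times G'v'$ for any prescribed $G,G'\in GL_3(\ZZ)$, provided that this vector is nonzero. (For planes, use the inverse transposes in (a) and (b).)

Encode an integer $a$ by the line spanned by $(a,1,0)$. A register for $1$ is made by seeding this line and then joining a fresh row block to the seeded column block. We may assume that the program uses only subtraction and multiplication. Given registers for $a$ and $b$, one gate computes either of
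\[
(a,1,0)\times(0,b,1)=(1,-a,ab),\qquad(a,1,0)\times(-b,0,1)=(1,-a,b).
\]
Let $c=ab$ in the first case and $c=b-a$ in the second. In each case, fixed matrices in $GL_3(\ZZ)$ map the result to $(1,-c,-a)$ and to $(1,-c,1-a)$. A second gate computes
\[
(1,-c,-a)\times(1,-c,1-a)=-(c,1,0),
\]
which encodes $c$. None of these cross products vanishes. Therefore all levels so far are independent of the integers computed, and can be found in polynomial time from Lemma~\ref{lem:average}.

Finally, apply a gate with $G=G'=I$ to the registers for the output and for $0=1-1$. The last two blocks both get the levels $(\mu+w,\mu,\mu)$ if the output is zero, and $(\mu+\frac w2,\mu+\frac w2,\mu)$ otherwise. Here $\mu$ and $w>0$ are known. So $d({\bf 0},p_{M+m})^2$ takes one of two known values, which differ by $w^2$, and its value decides the instance. \qed

\begin{Rem}
Determinants have division-free circuits of polynomial size. A maximal nonzero minor of $A$ is found by adding one row and one column at a time. So Edmonds' problem over $\QQ$ reduces to identity testing, which justifies the consequence stated after Theorem~\ref{thm:ACIT}.
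\end{Rem}

\section{A matching upper bound}\label{sec:upper}

For a positive integer $N$, the {\em $N$-rounded SPPA} is obtained by rounding the values of the transfer rule in Proposition~\ref{prop:steps}, and of the maps (\ref{eqn:drift}), down to $N^{-1}\ZZ$. Started at the origin, it keeps all levels in $N^{-1}\ZZ$. Between consecutive points of $N^{-1}\ZZ$, each rounded function increases by $0$ or $1/N$. So the rounded rule is again a transfer rule, and the rounded drifts are nondecreasing and $1$-Lipschitz.

Applied to the same point, a rounded step and an exact step give points at distance at most $\sqrt{2n}/N$. Since exact steps are nonexpansive, the distance after $\ell$ steps from a common point is at most
\begin{equation}\label{eqn:error}
\ell\sqrt{2n}/N .
\end{equation}

\subsection{The weighted height}

Let the $A_i$ have integer entries of absolute value at most $D\ge1$, and let $C=n\log(nD)$.

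\begin{Thm}\label{thm:height}
Run SPPA, exact or rounded, from the origin with any parameters. Every iterate $(x,z)$ up to the end of sweep $k$ satisfies
\[
\overline h(x)+\overline h(z)\le2Cn(\sigma_0+\sigma_1+\cdots+\sigma_k).
\]
\end{Thm}

We need an inequality for the usual Lov\'asz extension. Inequalities of this kind are familiar for L$^\natural$-convex functions~\cite{Murota} and for nonlinear Dirichlet forms~\cite{CG}. We include a proof.

\begin{Lem}\label{lem:comonotone}
Let $\psi:2^{[\nu]}\to\RR$ be submodular with $\psi(\emptyset)=0$. Let $a,b\in\RR^\nu$ satisfy $(a_i-a_j)(b_i-b_j)\ge0$ for all $i,j$. Then for all $z\in\RR^\nu$,
\[
\Delta(z;a,b):=\overline\psi(z+a+b)+\overline\psi(z)-\overline\psi(z+a)-\overline\psi(z+b)\ge0 .
\]
\end{Lem}
\begin{proof}
Here $\overline\psi(v)=\int_{-c}^\infty\psi(\{j\mid v_j\ge t\})\,dt-c\,\psi([\nu])$ for any large $c$. This function is submodular with respect to coordinatewise maximum and minimum. Adding a constant $c'$ to all coordinates increases it by $c'\psi([\nu])$. So $\Delta$ does not change when a constant is added to $a$ or to $b$.

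Up to constants, $a$ and $b$ are nonnegative combinations of the indicator vectors of a common chain of sets. Also, $\Delta$ is symmetric in $a,b$, and $\Delta(z;a+a',b)=\Delta(z;a,b)+\Delta(z+a;a',b)$. It therefore suffices to treat $a=s1_J$ and $b=s'1_{J'}$ with $J\subseteq J'$ and $s,s'\ge0$. Replace $b$ by $-s'1_{[\nu]\setminus J'}$. Then $z+a$ and $z+b$ are the maximum and the minimum of $z$ and $z+a+b$, and submodularity applies.
\end{proof}

\begin{Prop}\label{prop:potential}
For any transfer rule, a transfer along $\alpha_i$ does not increase
\[
\Phi(x,z):=\overline h(x)+\overline h(z)+2C\,\overline{\dim}(x).
\]
\end{Prop}
\begin{proof}
Let $(x',z')$ be the result of the transfer. Take adapted bases, let $\nu$ be the rank of $\alpha_i$, and put $Q=[n]\setminus[\nu]$. For $J\subseteq[n]$, let $E_J$ and $E'_J$ be the spans of the corresponding vectors $e_j$ and $e'_j$. For $J\subseteq[\nu]$ define
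\[
\varphi(J):=h(E_{J\cup Q}),\qquad\psi(J):=h(E'_J).
\]
Since $E'_J=\alpha_iE_{J\cup Q}$ and $E_{J\cup Q}=\alpha_i^{-1}E'_J$, Lemma~\ref{lem:image} gives $|\varphi-\psi|\le C$.

The levels of $x$ can only decrease, and those indexed by $Q$ do not change. So for each $t$ we have $X_t=E_{J\cup T}$ and $X'_t=E_{J'\cup T}$ with $J'\subseteq J\subseteq[\nu]$ and $T\subseteq Q$. Submodularity of $h$, applied to $E_{J\cup T}$ and $E_{J'\cup Q}$, gives
\[
h(X'_t)-h(X_t)\le\varphi(J')-\varphi(J).
\]
Similarly, $Z_t=E'_{J\cup T}$ and $Z'_t=E'_{J'\cup T}$ for other sets $J\subseteq J'\subseteq[\nu]$ and $T\subseteq Q$. Submodularity, applied to $E'_{J\cup T}$ and $E'_{J'}$, gives
\[
h(Z'_t)-h(Z_t)\le\psi(J')-\psi(J).
\]
Integrate both inequalities over $t$. Evaluating $\overline\varphi$ and $\overline\psi$ on the first $\nu$ levels, we see that $\overline h(x)+\overline h(z)$ increases by at most
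\begin{equation}\label{eqn:increase}
\overline\varphi(x')-\overline\varphi(x)+\overline\psi(z')-\overline\psi(z).
\end{equation}

Let $a_j=\theta(x_j-z_j)$ and $b_j=x_j-z_j-a_j$ for $j\le\nu$. Both are nondecreasing functions of $x_j-z_j$. On the first $\nu$ levels, $z+a=z'$, $z+b=x'$, and $z+a+b=x$. By Lemma~\ref{lem:comonotone},
\[
\overline\psi(z')-\overline\psi(z)\le\overline\psi(x)-\overline\psi(x').
\]
Hence (\ref{eqn:increase}) is at most $(\overline\varphi-\overline\psi)(x')-(\overline\varphi-\overline\psi)(x)$. The set of $t$ with $X_t\ne X'_t$ has length at most $\sum_ja_j$. So this difference is at most $2C\sum_ja_j=2C(\overline{\dim}(x)-\overline{\dim}(x'))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
At the origin $\Phi=0$. The coefficients of the subspaces other than $\{0\}$ and $\QQ^n$ are the gaps between consecutive sorted levels. A drift applies a nondecreasing $1$-Lipschitz map to the levels, so it increases none of these coefficients. Thus it does not increase $\overline h$. The drifts of sweep $j$ increase $\overline{\dim}(x)$ by at most $n\sigma_j$. With Proposition~\ref{prop:potential}, this gives $\overline h(x)+\overline h(z)\le\Phi\le2Cn\sum_{j\le k}\sigma_j$.
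\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the original parameters, $\sum_{j\le\ell}\sigma_j=O(n\log\ell)$. Heights are nonnegative, so (1) follows from Theorem~\ref{thm:height}.

For (2), run the $N$-rounded SPPA with $N=\lceil2n\ell/\varepsilon\rceil$. By (\ref{eqn:error}), its $\ell$-th iterate is within $\varepsilon$ of $p_\ell$. Every positive coefficient is at least $1/N$, so Theorem~\ref{thm:height} bounds all heights by $O(Nn^3\log(nD)\log\ell)$. Store each subspace by its reduced echelon basis. Then every step takes polynomial time by Lemma~\ref{lem:formula}.
\end{proof}

\subsection{A polynomial time algorithm over $\QQ$}

Finally we show that rounding does not harm convergence. The estimate below is the standard one for incremental proximal methods~\cite{Bacak14,Bertsekas}, with the rounding error added.

\begin{Thm}\label{thm:algorithm}
Let $\rho=1$, $\kappa=0$, $\lambda_k=\lambda:=1/(4nM(M+1))$, and $N:=8nM/\lambda$. Over any field, the $N$-rounded SPPA started at the origin yields an optimal solution of MVSP within $O(n^2m^3)$ steps. For integer matrices over $\QQ$, all subspaces contained in these iterates have height $O(n^5m^3\log nD)$, and the algorithm runs in polynomial time.
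\end{Thm}
\begin{proof}
Let $g(X,Z):=\dim Z-\dim X+\sum_iR_i(X,Z)$, so that $\overline g=\sum_if_i$. On feasible pairs, $g$ is the objective of MVSP. For any $(X,Z)$, put $X^\circ:=X\cap\bigcap_i\alpha_i^{-1}Z$. The pair $(X^\circ,Z)$ is feasible. Since $R_i(X,Z)$ is the codimension of $X\cap\alpha_i^{-1}Z$ in $X$, we have $g(X^\circ,Z)\le g(X,Z)$. So it suffices to minimize $g$. Let $q$ be a minimizer, with value $g^*$.

Each $f_i$ is the Lov\'asz extension of a function that changes by at most $1$ along a covering pair of ${\cal L}\times{\cal L}$. So it is $\sqrt{2n}$-Lipschitz. By (\ref{eqn:resolvent}) with $q$ replaced by $p$, an exact step moves a point by at most $\lambda\sqrt{2n}$. Let $p^{(0)},p^{(1)},\ldots,p^{(M)}$ be an exact sweep. Then $f_i(p^{(i)})\ge f_i(p^{(0)})-2n\lambda i$, and summing (\ref{eqn:resolvent}) gives
\[
d(p^{(M)},q)^2\le d(p^{(0)},q)^2-2\lambda\bigl(\overline g(p^{(0)})-g^*\bigr)+2n\lambda^2M(M+1).
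\]
The last term equals $\lambda/2$. The space has diameter $\sqrt{2n}$. So by (\ref{eqn:error}), replacing the exact sweep by a rounded one changes the left side by at most $4nM/N=\lambda/2$.

Consequently, a rounded sweep that starts at a point with $\overline g\ge g^*+1$ decreases $d(\cdot,q)^2$ by at least $\lambda$. Initially $d(\cdot,q)^2\le2n$. Hence, within $2n/\lambda=O(n^2m^2)$ sweeps, some iterate satisfies $\overline g<g^*+1$. Since $g$ is integer-valued, one of its pairs $(X_t,Z_t)$ minimizes $g$. We take the best pair met during these sweeps and output $(X^\circ,Z)$.

Over these sweeps $\sum_k\sigma_k\le2n$. By Theorem~\ref{thm:height}, every subspace contained in an iterate has height at most $4Cn^2N=O(n^5m^3\log nD)$. The running time is polynomial, as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
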